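\documentclass[lettersize]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{example}{\textbf{Example}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Zero Packet Loss in an Input-Queueing Switch at Port Load One Can Require $(N!)^{1-o(1)}$ Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-Sensitive Networking (TSN) asks a switch to deliver every packet of a periodic flow before the next one arrives.
Li, Deng and Han gave two sufficient conditions under which an $N\times N$ input-queueing switch can do so with $N$ fixed matchings, and asked for a condition that is also necessary.
We show that enlarging the set of matchings cannot reach this goal until its size is $(N!)^{1-o(1)}$.
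For every large $N$, we construct a traffic pattern that admits zero packet loss, yet every policy with fewer than $N!/(\log N)^{7N}$ matchings loses infinitely many of its packets.
There are only $N!$ perfect matchings, so the exponent is optimal. Without deadlines, fewer than $N^2$ matchings always suffice.
The pattern has at most one flow per port pair and periods polynomial in $N$. It uses nonzero offsets and ports of load exactly one.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ontrol} loops in factories, vehicles and aircraft send packets periodically, and a packet is of no use once its successor has been generated.
A switch in such a network must therefore meet every deadline.
A simple way to certify this is to prepare a short list of crossbar configurations, or matchings, and to play them in a suitable order.

Li, Deng and Han \cite{li} follow this approach for an $N\times N$ input-queueing TSN switch.
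They partition the $N^2$ port pairs into $N$ perfect matchings, called a \emph{flow decomposition set}.
Their policies M-TDMA and M-EDF select one of these $N$ matchings in each slot, and each policy comes with a sufficient condition for zero packet loss.
They leave a necessary and sufficient condition as an open problem.
The natural way to widen their conditions is to allow more matchings, for instance by combining several flow decomposition sets. This paper asks how many would be needed.

Existing results suggest that the number is small.
First, if only long-run rates matter, the Birkhoff--von Neumann decomposition serves every admissible rate matrix with at most $N^2-2N+2$ matchings \cite{chang}. Sparser approximate decompositions are studied in \cite{valls}.
Second, still fewer matchings suffice at the price of a speedup. Towles and Dally \cite{towles} show that $N$ matchings need speedup $\Theta(\log N)$ and that $2N$ matchings need speedup at most two; see also \cite{wu,keslassy}.
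Finally, some traffic classes with deadlines have simple schedules. These include frame-synchronized traffic \cite{deng}, and periodic traffic with nested periods or light load \cite{giles}.
A long hyperperiod does not by itself call for many matchings, since M-EDF uses only $N$ however long its cycle is.
We know of no earlier superpolynomial lower bound on the number of distinct matchings in this model.

We prove that the worst-case number is $(N!)^{1-o(1)}$.
Specifically, we construct a schedulable traffic pattern, with port load at most one and polynomially bounded periods, in which the deadlines force at least $N!/(\log N)^{7N}$ different matchings, each of them infinitely often.
The bound holds even if the matchings are chosen with full knowledge of the traffic.
The construction has two main ideas. A small timer shuts almost all ports of the switch at once, through a cascade of fully loaded ports. The periods are then tuned so that, when the ports reopen, the cells about to expire run through a very large family of permutations.

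Throughout, $[N]=\{1,\dots,N\}$, an interval $[a,b)$ consists of integers, and logarithms are to base two.

\section{Switching Model and Main Result}\label{sec:model}

We use the model of \cite{li}. Each input-output pair carries at most one flow.
A flow with period $T$ and offset $o$ has one cell for each \emph{window} $[o+sT,o+(s+1)T)$, $s=0,1,\dots$.
The cell is lost unless it is sent in a slot of its window.
The cells sent in one slot must form a matching.
A port is \emph{busy} in a slot if it sends or receives a cell, and its \emph{load} is the sum of $1/T$ over its flows.
Zero packet loss implies that every load is at most one.

\begin{definition}
A schedule \emph{uses at most $K$ matchings} if there is a set of at most $K$ perfect matchings such that the cells sent in each slot are contained in one of them.
A schedule is \emph{valid} if it loses only finitely many cells.
\end{definition}

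Thus M-TDMA and M-EDF use at most $N$ matchings, and every schedule uses at most $N!$.

\begin{theorem}\label{thm:main}
For every sufficiently large $N$, there is a traffic pattern for the $N\times N$ switch, with all periods and offsets $O(N^{14})$ and maximum port load one, such that
\begin{enumerate}
\item some schedule achieves zero packet loss, and
\item every valid schedule uses at least $N!/(\log N)^{7N}=(N!)^{1-o(1)}$ matchings.
\end{enumerate}
\end{theorem}

Hence, for large $N$, a sufficient condition cannot be necessary if its policy combines $2^{O(N)}$ flow decomposition sets, or even $(N!)^{0.99}$ of them.
Some assumption of heavy load is unavoidable in Theorem~\ref{thm:main}. The standard rounding of periods to powers of two, as in \cite{giles}, gives the following bound.

\begin{proposition}\label{prop:light}
If every port has load at most $\rho<1/4$, then zero packet loss can be achieved with fewer than $4N/(1-4\rho)$ matchings.
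\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:light}.
\end{IEEEproof}

Two observations will be used repeatedly. We say that a statement holds \emph{eventually} if it holds in all sufficiently late slots.
First, in a valid schedule, \emph{a port of load one is eventually busy in every slot}. Indeed, it delivers $\tau-O(1)$ cells in the first $\tau$ slots, where the constant does not depend on $\tau$.
Second, we specify offsets modulo the period and take them in $[0,T)$.
To achieve zero packet loss, it then suffices to give a \emph{two-sided schedule}, which serves the windows of all $s\in\Z$, and to delete the cells with $s<0$.

\section{Our Proposed Traffic Pattern}\label{sec:pattern}

We group the slots into \emph{rounds} of 32. Slot $32s+r$ with $0\le r<32$ has \emph{residue} $r$ and belongs to round $s$.
We first state two building blocks and then describe the components of the pattern.

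\subsection{Plugs and Timers}

\begin{lemma}[Plug]\label{lem:plug}
For any port $v$ and residue $r$, there is a pattern on $v$ and $O(1)$ fresh ports, with periods at most 96 slots, in which $v$ has a single flow, of period 32 slots.
In every valid schedule, this flow is eventually served in exactly the slots of residue $r$. In some two-sided schedule, this holds at all times.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:plug}.
\end{IEEEproof}

To \emph{restrict} a port to a set of residues means to attach a plug to it for every other residue.

\begin{lemma}[Timer]\label{lem:timer}
Let $F\ge2$ and $M\ge1$ be integers, let $J\subseteq[0,F)$ be an interval, and let $q^*$ be the largest prime power dividing $F$.
There is a pattern on $O(M+\log F)$ ports, with periods $O(q^*)$ and with $M$ distinguished outputs, called \emph{gates}, such that
\begin{enumerate}
\item in every valid schedule, all gates are busy in slot $32s$ for all large $s$ with $s\bmod F\in J$, and
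\item in some two-sided schedule, all gates are idle in slot $32s$ whenever $s\bmod F\notin J$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:timer}.
\end{IEEEproof}

The statements about valid schedules persist when further flows are added, because a valid schedule remains valid on any subset of the flows.

\subsection{Components of the Pattern}

From now on, $N$ is large. Except in Appendices~\ref{app:plug}, \ref{app:timer} and~\ref{app:light}, \emph{periods and offsets are measured in rounds}. Set
\begin{equation*}
\begin{aligned}
g&=\lceil\log N\rceil, & d&=\lfloor N/g^6\rfloor,\\
H&=2^{7g}, & S&=(7g+1)d.
\end{aligned}
\end{equation*}
Let $B$ be the power of two in $[10gS,20gS)$, and put $b=B-d$.
Let $\Delta$ be the largest multiple of $d$ such that
\begin{equation*}
n\triangleq \Delta g(g-1)/2\le N-C_0N/g,
\end{equation*}
where the absolute constant $C_0$ is fixed at the end of this section. Then $H=\Theta(N^7)$ and
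\begin{equation}\label{equ:sizes}
n=N-O(N/g),\quad \Delta=\Theta(N/g^2),\quad gB=o(\Delta).
\end{equation}
The next lemma supplies nearly equal periods with prescribed factors.

\begin{lemma}\label{lem:period}
For every integer $c$ with $N^2<c\le N^2g^4$, there is an integer $w\ge B$, with no prime factor above $\sqrt N$, such that
\begin{equation}\label{equ:period}
\max\{2H+B,\ 3H+1-w\}\le cw\le 3H-B.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:period}.
\end{IEEEproof}

The pattern has six components.

\textbf{Layers.}
For $k\in[g]$, let $O_k$ be a set of $k\Delta$ outputs labelled by $\Z_{k\Delta}$.
For $2\le k\le g$, let $I_k$ be a set of inputs labelled by the non-multiples of $k$ in $\Z_{k\Delta}$. Thus
\begin{equation}\label{equ:layers}
|I_k|=(k-1)\Delta=|O_{k-1}|,\qquad \sum_{k=2}^g|I_k|=n.
\end{equation}
List the labels of $I_k$ in increasing order and cut the list into groups of $d$.
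The $d$ inputs of a group and the $d$ outputs of $O_k$ with the same labels form a \emph{cluster}.
There are $n/d$ clusters in all, and labels in one cluster differ by less than $2d$.
Within each cluster, number the inputs by $[d]$ and the outputs by $[d]$, and write $\nu(x)$ for the number of port $x$.

\textbf{Main Flows.}
Give every cluster port $x$ its own prime $p_x\in(N,Ng^2]$. There are enough such primes by the prime number theorem.
Each input $u$ has a \emph{main flow} $f$ to each output $v$ of its cluster.
Put $c_f=p_up_v$, and let $w_f$ be given by Lemma~\ref{lem:period}. Choose an integer $t_f$ with
\begin{equation}\label{equ:tf}
t_f\equiv\nu(v)\pmod{p_u},\qquad t_f\equiv\nu(u)\pmod{p_v}.
\end{equation}
Let $F$ be the least common multiple of $4H$ and all the $w_f$.
Flow $f$ has period $T_f=c_fw_f$ and offset $t_fF+3H+1$ modulo $T_f$.

All prime factors of $F$ are at most $\sqrt N$, and all prime powers dividing $F$ are at most $4H$. Hence
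\begin{equation}\label{equ:F}
\gcd(c_f,F)=1,\qquad \log F\le(7g+2)\sqrt N.
\end{equation}

\textbf{Companion Flows.}
By \eqref{equ:period}, $0<T_f-2H<H$. Write $T_f-2H$ as a sum of distinct powers $2^a$ with $0\le a<7g$.
For each term, give the input of $f$ a \emph{companion flow} of period $2HT_f/2^a$ and offset zero.
The rates of $f$ and its companions add up to
\begin{equation*}
\frac1{T_f}+\frac{T_f-2H}{2HT_f}=\frac1{2H}.
\end{equation*}
Input $i\in I_k$ has at most $7gd$ companion flows. They go to distinct outputs among $i+2d+1,\dots,i+2d+7gd$ in $O_k$.
We call main and companion flows \emph{special}.
Every port has at most $S$ special flows. At every input of a layer, their total rate is $d/(2H)$ cells per round.

\textbf{Ballast Flows.}
For each $h\in[0,3b)$, input $i\in I_k$ has a \emph{ballast flow} to output $i+2d+S+1+h$ of $O_k$. Its period is $6H$ and its offset is $2H(\lfloor h/b\rfloor-1)$ modulo $6H$.
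By \eqref{equ:sizes}, the special and ballast flows of an input go to distinct outputs.
We call all of them \emph{inner} flows.

\textbf{Filler Flows.}
For $2\le k\le g$, place \emph{filler flows} of offset zero on disjoint perfect matchings between $I_k$ and $O_{k-1}$:
\begin{itemize}
\item[(a)] 31 matchings of period $1$,
\item[(b)] $B$ matchings of period $P$, for each $P=2B,4B,\dots,H$,
\item[(c)] $2B$ matchings of period $4H$.
\end{itemize}
This takes $O(gB)=o(\Delta)$ disjoint matchings, so enough are available.
For $k=g$ only, we omit (a) and instead restrict all ports of $I_g$ and $O_{g-1}$ to residue zero.
The number of cells per round at each input of a layer is now
\begin{equation}\label{equ:full}
31+\Big(1-\frac BH\Big)+\frac{2B}{4H}+\frac d{2H}+\frac{3b}{6H}=32.
\end{equation}
So all these inputs have load exactly one.

\textbf{Timer.}
Attach the timer of Lemma~\ref{lem:timer} with the above $F$, with $J=[B,3H)$, and with the ports of $O_g$ as its gates.

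By \eqref{equ:F}, each side of the switch has at most $n+O(g\Delta+\log F)=n+O(N/g)$ ports in use. The implied constant does not depend on $C_0$, since $g\Delta\le 2N/(g-1)$.
We fix $C_0$ large enough that the total is at most $N$, and leave the remaining ports without flows.
Each port pair carries at most one flow, and all periods are $O(H^2)=O(N^{14})$.

\section{Forced Matchings and Zero Packet Loss}

We first locate the windows of the main flows. We then prove the two parts of Theorem~\ref{thm:main}.

\subsection{Critical Windows}

For $t\in\Z$, call the rounds $[tF+B,tF+3H)$ \emph{gap $t$}, and call round $tF+3H$ \emph{opening $t$}.
For $j\in\Z$, \emph{burst $j$} is the set of rounds $[\beta_j,\beta_j+B)$, where
\begin{equation*}
\beta_j=\begin{cases}2Hj+H,&\text{if }2Hj\equiv2H\pmod F,\\ 2Hj,&\text{otherwise.}\end{cases}
\end{equation*}
In the first case the burst is \emph{delayed}. The delayed bursts are exactly those that start at an opening.
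No burst meets a gap, and burst $j$ lies in $[2Hj,2H(j+1))$.

A window of a main flow is \emph{critical} if its last round is an opening. If this is opening $t$, we say that the flow is \emph{critical at $t$}.

\begin{lemma}\label{lem:critical}
Let $f$ be the main flow from $u$ to $v$.
\begin{enumerate}
\item Flow $f$ is critical at $t$ if and only if $t\equiv\nu(v)\pmod{p_u}$ and $t\equiv\nu(u)\pmod{p_v}$.
\item All rounds of a critical window except the last lie in a gap.
\item Every other window of $f$ contains a whole burst.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Flow $f$ is critical at $t$ exactly when $tF+3H+1$ is congruent to its offset, that is, when $c_fw_f$ divides $(t-t_f)F$.
Since $w_f\mid F$ and $\gcd(c_f,F)=1$, this means $t\equiv t_f\pmod{c_f}$. Now apply \eqref{equ:tf}.

2) The window starts in round $tF+3H+1-T_f$, which exceeds $tF+B$ by \eqref{equ:period}.

3) Suppose that the window $[a,E)$, with $E=a+T_f$, contains no whole burst.
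Choose $j$ with $\beta_{j-1}<a\le\beta_j$. Then $E<\beta_j+B$, so $\beta_j-\beta_{j-1}>T_f-B\ge2H$.
Hence burst $j$ is delayed, say $\beta_{j-1}=tF$ and $\beta_j=tF+3H$. By \eqref{equ:period},
\begin{equation*}
tF+3H+1-w_f\le tF+T_f<E<tF+3H+B.
\end{equation*}
As $B\le w_f$, the numbers $E$ and $tF+3H+1$ differ by less than $w_f$.
They are congruent modulo $w_f$, because $w_f$ divides both $F$ and $T_f$. So they are equal, and the window is critical.
\end{IEEEproof}

Since every prime $p_x$ exceeds $d$, part 1 shows that \emph{the flows critical at any given $t$ form a matching}.

\subsection{Every Valid Schedule Uses Many Matchings}

\begin{theorem}\label{thm:forced}
Choose a perfect matching in each cluster, and let $\pi$ be their union.
Every valid schedule has infinitely many slots in which it sends a cell of every flow in $\pi$.
\end{theorem}
\begin{IEEEproof}
Call a slot \emph{shut} if its residue is nonzero or its round lies in a gap. Fix a sufficiently late shut slot.
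We claim, for $k=g,g-1,\dots,2$, that in this slot $I_k$ sends no inner cell and every port of $O_{k-1}$ receives a filler or plug cell.

Let $k=g$. If the residue is nonzero, plugs occupy all of $I_g$ and $O_{g-1}$, and the claim holds.
Otherwise the round lies in a gap, so the timer occupies all of $O_g$, and $I_g$ sends no inner cell.
The plugs at $I_g$ are silent, yet every input of $I_g$ is busy by \eqref{equ:full}.
So each of them sends a filler cell. By \eqref{equ:layers}, these cells occupy all of $O_{g-1}$.

Let $k<g$. By the claim for $k+1$, all of $O_k$ is occupied, so $I_k$ sends no inner cell.
By \eqref{equ:full}, each input of $I_k$ sends a filler cell, and these cells occupy all of $O_{k-1}$. This proves the claim.

By Lemma~\ref{lem:critical}, the only slot of a critical window that is not shut is the first slot of the opening.
Thus, for large $t$, all flows critical at $t$ are served in slot $32(tF+3H)$.
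For each pair $(u,v)\in\pi$, impose $t\equiv\nu(v)\pmod{p_u}$ and $t\equiv\nu(u)\pmod{p_v}$.
Each prime occurs in exactly one congruence. By the Chinese remainder theorem there are infinitely many positive solutions $t$, and at each of them all flows of $\pi$ are critical.
\end{IEEEproof}

The use of offsets to encode simultaneous congruences is familiar from hardness proofs for periodic tasks \cite{baruah}. Here each port has its own modulus, which keeps the forced cells from colliding.

\subsection{A Schedule with Zero Packet Loss}

\begin{theorem}\label{thm:feasible}
The pattern of Section~\ref{sec:pattern} has a two-sided schedule.
\end{theorem}
\begin{IEEEproof}
We outline the argument; Appendix~\ref{app:feasible} has the details.
The filler flows can be served so that the slots of residue zero in the bursts remain free.
Critical cells are sent at the openings, and every other special cell fits in some burst.
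Ballast cells then bring each input to exactly $B$ cells per burst.
Since $O_k$ is slightly larger than $I_k$, each output receives fewer than $B$ cells, and each burst is scheduled by edge colouring.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:feasible} gives part 1. With \eqref{equ:full}, it also shows that the maximum load is one.
There are $(d!)^{n/d}\ge(d/e)^n$ choices of $\pi$ in Theorem~\ref{thm:forced}.
They all cover the same inputs, so no perfect matching contains two of them. By \eqref{equ:sizes},
\begin{align*}
n\log(d/e)&\ge\big(N-O(N/g)\big)\big(\log N-6\log g-O(1)\big)\\
&\ge N\log N-6N\log g-O(N).
\end{align*}
For large $N$, this exceeds $\log(N!)-7N\log\log N$, which gives part 2.
\end{IEEEproof}

\section{Examples}

The first example shows the forcing mechanism with small numbers. The second shows why Theorem~\ref{thm:feasible} does not follow from the port loads alone.

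\begin{example}
Take one cluster with $d=2$. Give the inputs the primes $3,5$ and the outputs the primes $7,11$.
The congruences of Lemma~\ref{lem:critical} make the flow in row $u$ and column $v$ critical when $t$ lies in the class
\begin{equation*}
\begin{pmatrix}1\bmod 21&23\bmod 33\\ 16\bmod 35&2\bmod 55\end{pmatrix}.
\end{equation*}
Two classes in the same row or column are disjoint.
The diagonal is forced when $t\equiv442\pmod{1155}$, and the anti-diagonal when $t\equiv716\pmod{1155}$.
\end{example}

\begin{example}
Attach two plugs with the same residue to one port. That port has load $1/16$. Every other port has load at most one, since each plug can be scheduled by itself.
By Lemma~\ref{lem:plug}, no valid schedule exists.
\end{example}

\section{Conclusion}

The policies of \cite{li} achieve zero packet loss with $N$ matchings, and $O(N)$ matchings suffice at any fixed load below $1/4$.
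We have shown that serving every schedulable pattern takes $(N!)^{1-o(1)}$ matchings in the worst case, even with polynomially bounded periods.
A policy that accompanies a necessary and sufficient condition must therefore generate its matchings as it runs, or store a superexponential list.
Our bound is asymptotic, and the construction needs nonzero offsets and fully loaded ports.
We leave open whether polynomially many matchings suffice for all schedulable patterns of load at most $1-\varepsilon$, or for all those with zero offsets.

\appendix

\subsection{Proof of Lemma~\ref{lem:plug}}\label{app:plug}

Periods and offsets are measured in slots here.

\textbf{Repeaters.}
A \emph{repeater} of period $P$ and offset $o$ has $P$ fresh inputs and $P$ fresh outputs.
Every pair except one, say $(x,y)$, carries a flow of period $P$ and offset $o$.
One external flow of period $P$ leaves input $x$, and another enters output $y$.
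All $2P$ ports have load one, so they are eventually always busy.
Counting the internal cells of a slot from both sides shows that the two external flows are eventually served in the same slots.

Conversely, suppose that both external flows use the same set of slots, with exactly one in each window of offset $o$.
In each such window, play the $P$ matchings of a flow decomposition set of the repeater, putting the one that contains $(x,y)$ in that slot. This serves all internal flows.

\textbf{Chains.}
Given $P$ and offsets $o_1,\dots,o_m$ with $m\ge2$, take $m$ flows of period $P$ with these offsets.
For $a<m$, let flow $a$ enter and flow $a+1$ leave a repeater of offset $o_a$.
The first flow leaves a given input, and the last enters a given output.
This \emph{chain} eventually acts as a single flow that is served exactly once in each window of each of the $m$ offsets. Every set of slots with this property is realized by a two-sided schedule of the chain.
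A chain with all $P$ offsets is \emph{rigid}. It eventually occupies exactly one class modulo $P$, and any class is possible.

\textbf{The plug.}
By shifting time and exchanging inputs with outputs, we may assume that $v$ is an output and $r=16$.
From a fresh input, start rigid chains of periods $2,4,8,16,32$ and $96$, and a chain $\Gamma$ of period 64 with offsets 1 and 32.
The chain of period 32 ends at $v$, and the others end at fresh outputs.

In a valid schedule, the first five chains eventually occupy disjoint classes.
They leave a single class $c$ modulo 32, with $0\le c<32$, and the chain of period 32 occupies the class $c+16$.
The chain of period 96 lies in class $c$, so it visits both $c$ and $c+32$ modulo 64 infinitely often. Put
\begin{equation*}
U_j=[64j+1,64j+32),\quad V_j=[64j+32,64j+65).
\end{equation*}
For large $j$, chain $\Gamma$ is served once in $U_j\cup V_j$ and once in $V_j\cup U_{j+1}$.
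Hence it eventually uses every $U_j$ or eventually uses every $V_j$.
If $c\ne0$, the only slots available to it in these sets are $64j+c$ and $64j+32+c$, respectively.
Then $\Gamma$ collides with the chain of period 96. So $c=0$, as required.

For the two-sided schedule, put the chain of period $2^a$ on the class $2^{a-1}$ for $a\in[5]$, and the chain of period 96 on the multiples of 96.
Serve $\Gamma$ in one of the slots $64j+32$ and $64j+64$ that is not a multiple of 96. Both slots lie in $V_j$.

\subsection{Proof of Lemma~\ref{lem:timer}}\label{app:timer}

Periods and offsets are again measured in slots. We build Boolean constraints from restricted ports, in the spirit of the timetabling reduction of \cite{even}, and use them to run counters.
Statements about what a gadget enforces refer to late rounds of a valid schedule.

\textbf{Links.}
A \emph{link} from input $u$ to output $v$ with list $\{r,r'\}$ has a fresh input $x$ and a fresh output $y$, both restricted to $\{r,r'\}$.
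It has flows $(u,y)$, $(x,y)$ and $(x,v)$, of period 32 and offset zero.
In each round, $(x,y)$ takes one of the two residues, and $(u,y)$ and $(x,v)$ both take the other.
So the link occupies $u$ and $v$ in one common slot per round, and either residue of its list can be chosen.

\textbf{Variables.}
A \emph{variable of colour} $\gamma\in\{0,1,2,3\}$ is a fresh input with five links. Link $a\in[0,5)$ has list
\begin{equation*}
\{5\gamma+a,\ 5\gamma+((a+1)\bmod5)\}.
\end{equation*}
The five links need distinct residues. So in each round they all take the first entry of their lists (\emph{true}), or they all take the second (\emph{false}).
Links not used below end at fresh outputs.
A \emph{gate} is an output that receives link 0 of a variable of colour 0. The link occupies it in residue zero exactly when the variable is true.

\textbf{Clauses.}
Consider a clause with at most three literals, on variables of distinct colours.
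Take a fresh output that receives one link from each variable.
Add a flow of period 32 into this output, from a fresh input restricted to the residues that these links take when their literals are false.
If this flow has offset zero, its cell in a round can be sent exactly when the clause holds in that round.
If there are two variables, of colours 1 and 0, and the offset is 5, then the clause instead reads the first variable in round $s$ and the second in round $s+1$.
Two such clauses express $y(s+1)=x(s)$.

To remove the limits on colours and occurrences, give each occurrence of a variable, in a clause or at a gate, its own copy of the required colour in $\{0,1,2\}$.
Between consecutive copies put a variable of colour 3, and make it equal to each of them by two clauses. No variable needs more than five links.
Finally, each operation of a Boolean circuit is expressed by $O(1)$ clauses on its input and output wires.
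We can therefore enforce any circuit relation between the values in rounds $s$ and $s+1$, with a number of ports linear in the size of the circuit.
Conversely, every two-sided sequence of values that obeys the relation gives a two-sided schedule.

\textbf{Counters.}
Write $F$ as a product of powers $q$ of distinct primes.
For each $q$, keep a binary counter $y_q(s)\in[0,2q)$ with $y_q(s+1)=y_q(s)+1\bmod 2q$.
Add an auxiliary gate whose variable is false exactly when $y_q(s)\in\{2q-1,0\}$.
Into this gate, send a flow of period $32q$ and offset zero from a fresh input restricted to residue zero.

This flow requires a false round in every late interval of rounds $[jq,(j+1)q)$.
Two consecutive intervals contain exactly two false rounds, so each contains exactly one.
If $y_q(s)=0$, then the false rounds $s-1$ and $s$ must lie in different intervals, so $q\mid s$.
Thus $y_q(s)\equiv s\pmod q$ eventually.

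Keep one more counter $z(s)\in[0,F)$ with $z(s+1)=z(s)+1\bmod F$. Require that $z(s)=0$ implies $y_q(s)\in\{0,q\}$ for all $q$.
Then $z(s)=s\bmod F$ eventually.
Attach the $M$ distinguished gates to a variable that is true exactly when $z(s)\in J$. This gives part 1.

The values $y_q(s)=s\bmod2q$ and $z(s)=s\bmod F$ obey all constraints and leave a free slot in each window of each auxiliary flow. This gives part 2.
Increments and comparisons have circuits of size linear in the number of bits, and the counters have $O(\log F)$ bits in total.
So $O(M+\log F)$ ports suffice, and no period exceeds $\max\{96,32q^*\}$.

\subsection{Proof of Lemma~\ref{lem:period}}\label{app:period}

We use the following result of Matom\"aki and Radziwi\l\l{} \cite[Corollary~1]{mr}.
For every $\varepsilon>0$ there is a constant $C$ such that, for all large $X$, some integer between $X$ and $X+C\sqrt X$ has no prime factor above $X^\varepsilon$.

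Let $Y=(3H-B)/c$, so that $N^5/g^4\le Y\le 3H/N^2$.
Apply the result with $\varepsilon=1/20$ and $X=Y-C\sqrt Y$.
We obtain an integer $w$ with $Y-C\sqrt Y\le w\le Y$ whose prime factors are at most $(3H)^{1/20}\le\sqrt N$.
Since $c/\sqrt Y\le g^6/\sqrt N$, we have, uniformly in $c$,
\begin{equation*}
0\le 3H-B-cw\le Cc\sqrt Y=o(Y).
\end{equation*}
Also $B=o(Y)$ and $w=(1-o(1))Y$. Hence $w\ge B$ and $3H+1-cw\le w$.
Finally, $w+B=o(H)$ gives $cw\ge 3H+1-w\ge2H+B$.

\subsection{Proof of Theorem~\ref{thm:feasible}}\label{app:feasible}

\textbf{Step 1: Plugs, timer and filler.}
Run the plugs and the timer by their two-sided schedules.
Serve the 31 filler matchings of type (a) in the 31 nonzero residues.
All remaining cells will use residue zero, so we only need to choose their rounds.

Serve the $B$ matchings of type (b) and period $P$ in the rounds $[P/2,P/2+B)$ modulo $P$.
These are the rounds $s$ for which $\lfloor s/B\rfloor$ is an odd multiple of $P/(2B)$.
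As $P$ varies, they partition the rounds with $s\bmod H\notin[0,B)$.
Each interval $[4Hj,4H(j+1))$ then has $4B$ rounds left, of which $2B$ lie in bursts. Serve the matchings of type (c) in the other $2B$.
No burst meets a gap, so all layer ports, including the gates, are free in residue zero throughout the bursts.

\textbf{Step 2: Special cells.}
The flows critical at $t$ form a matching. Extend it to a perfect matching in every cluster, and send the current cells of these flows in opening $t$.
We count these cells as assigned to the delayed burst that starts there. No cell is chosen twice, because $T_f<F$.

Assign every other special cell to a burst contained in its window.
For main flows, such a burst exists by Lemma~\ref{lem:critical}.
For companion flows, it exists because their periods are at least $4T_f\ge 8H$, while consecutive bursts start at most $3H$ apart.
Each cell assigned to a burst has the first round of that burst in its window.
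So a burst holds at most one cell of each special flow, and at most $S$ special cells at any port.

\textbf{Step 3: Ballast cells.}
Fix an input of a layer. Define $\sigma:\Z\to\Z$ by $\sigma(0)=0$ and by letting $\sigma(j+1)-\sigma(j)$ be the number of its special cells in burst $j$.
Consider the interval of rounds between $0$ and $2Hj$.
The cells assigned to its bursts include all cells whose windows lie inside it, and only cells whose windows meet it.
For a flow of period $T$, their number is therefore within two of $2H|j|/T$.
The special flows of the input have total rate $d/(2H)$, so
\begin{equation}\label{equ:sigma}
|\sigma(j)-jd|\le2S.
\end{equation}

Number the ballast cells of the input by $h\in\Z$, so that cell $h$ belongs to flow $h\bmod3b$ and has window
\begin{equation*}
\big[\,2H(\lfloor h/b\rfloor-1),\ 2H(\lfloor h/b\rfloor+2)\,\big).
\end{equation*}
Assign cell $h$ to burst $j$ when
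\begin{equation*}
jB-\sigma(j)\le h<(j+1)B-\sigma(j+1).
\end{equation*}
Since $S<B$, these intervals partition $\Z$. The input now has exactly $B$ cells in each burst.
By \eqref{equ:sigma}, a ballast cell in burst $j$ satisfies
\begin{equation}\label{equ:h}
jb-2S\le h<(j+1)b+2S.
\end{equation}
As $2S\le b$, we get $|\lfloor h/b\rfloor-j|\le1$. So its window contains $[2Hj,2H(j+1))$, and hence the whole burst.

\textbf{Step 4: Outputs.}
Fix $v\in O_k$ with $k\ge2$, and a burst $j$.
A ballast cell numbered $h$ can reach $v$ only from the input with label $v-2d-S-1-(h\bmod3b)$.
By \eqref{equ:h}, $h$ ranges over $b+4S\le3b$ consecutive integers.
The corresponding labels are distinct and form at most two cyclic intervals of total length $b+4S$.
Multiples of $k$ are not labels of inputs, and $k\le g$. Including special cells, the number of cells for $v$ in the burst is thus at most
\begin{align*}
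\Big(1-\frac1g\Big)(b+4S)+2+S&\le B-\frac Bg+5S+2\\
&\le B-1,
\end{align*}
where the last step uses $B\ge10gS$.

\textbf{Step 5: Edge colouring.}
By K\"onig's theorem, a bipartite multigraph of maximum degree at most $m$ splits into $m$ matchings.
The cells of a burst that is not delayed have maximum degree $B$, so they fit into its $B$ rounds.
In a delayed burst, every input has already sent one cell in the first round.
The remaining cells have maximum degree $B-1$, so they fit into the other $B-1$ rounds.
Each cell placed in this step has the whole burst inside its window. Hence every cell is delivered on time.

\subsection{Proof of Proposition~\ref{prop:light}}\label{app:light}

Periods are measured in slots here. Let $Q$ be the power of two with $2N/(1-4\rho)\le Q<4N/(1-4\rho)$.
For a flow $f$ of period $T_f$, let $P_f$ be the largest power of two not exceeding $\min\{T_f,Q\}$.
At every port, $\sum_f1/P_f\le2\rho+N/Q\le1/2$.

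Process the flows in order of increasing $P_f$, and give each a class modulo $P_f$.
At each of the two ports of $f$, the earlier flows occupy fewer than half of the classes modulo $P_f$. So some class is free at both.
Every window of $f$ contains a slot of this class, since $P_f\le T_f$.
The resulting sequence of matchings has period $Q$, so at most $Q$ matchings are used.

\end{document}
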